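# A DECOUPLED SHRINKING PROJECTION METHOD FOR SPLIT EQUALITY EQUILIBRIUM AND FIXED POINT PROBLEMS: STRONG CONVERGENCE AND WORST-CASE RATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a split generalized mixed equality equilibrium problem, with the usual monotonicity and convexity conditions, together with a split equality fixed point problem for closed quasi-$\phi$-nonexpansive mappings. We construct an algorithm that projects the two unknowns separately and couples them through one multiplier. If a common solution exists, the iterates converge strongly to the generalized projection of the starting point onto the solution set. The unknowns may lie in any reflexive, smooth, locally uniformly convex spaces, and the equation $Ax=By$ may be posed in any normed space. Operator norms, demiclosedness and constraint qualifications are not needed. If the first two spaces are $p$-uniformly convex and the third is $s$-uniformly smooth, $1\le s\le 2\le p$, the averaged iterates satisfy $\|A\bar x_n-B\bar y_n\|=o(n^{-(1+1/p-1/s)})$. For each such pair $(p,s)$ we construct nonseparable spaces in which no deterministic method, using $A$ only through evaluations of $A$ and $A^*$, has a better worst-case exponent. We also show that the algorithm of Chidume and Adamu for this problem can fail on the real line.

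**Keywords.** Split equality problem; Quasi-$\phi$-nonexpansive mapping; Equilibrium problem; Decomposition; Rate of convergence.

## 1. Introduction

Consider a nonempty closed convex set $C$ in a real Banach space $E$, a bifunction $f:C\times C\to\mathbb R$, a proper function $\varphi:C\to\mathbb R\cup\{\infty\}$ and a mapping $U:C\to E^*$. The *generalized mixed equilibrium problem* asks for $u\in\operatorname{dom}\varphi$ with
$$f(u,y)+\varphi(y)-\varphi(u)+\langle y-u,Uu\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$
We write $\mathrm{GMEP}(f,\varphi,U)$ for its solution set, and $F(T)$ for the fixed point set of a mapping $T$.

Now take two such problems, posed on $C\subset E_1$ and $M\subset E_2$, mappings $T:E_1\to E_1$ and $S:E_2\to E_2$, and bounded linear operators $A:E_1\to E_3$ and $B:E_2\to E_3$. This paper concerns the set $\Omega$ of pairs $(x,y)$ such that
$$x\in F(T)\cap\mathrm{GMEP}(f,\varphi,U),\qquad y\in F(S)\cap\mathrm{GMEP}(g,\vartheta,V),\qquad Ax=By.\tag{1.2}$$
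The two unknowns interact only through the last equation, so one would like to solve the problem by separate computations in $E_1$ and $E_2$. We call $\|Ax-By\|$ the *mismatch*.

The fixed point part of (1.2) was introduced in Hilbert spaces by Moudafi [17], and equilibrium constraints were added by Ma et al. [16]. Nnakwe [22] treated (1.2) in 2-uniformly convex and uniformly smooth spaces. Chidume and Adamu [6] then stated a strong convergence theorem under the following hypotheses.

**Setting 1.**

1. $E_1$ and $E_2$ are $p$-uniformly convex and uniformly smooth, $p\ge2$, and $E_3$ is smooth.
2. The equilibrium data satisfy standard monotonicity and continuity conditions.
3. $T$ and $S$ are closed and quasi-$\phi$-nonexpansive, and $\Omega\neq\emptyset$.
4. The step size $\mu$ is below a bound involving $\|A\|$, $\|B\|$ and a geometric constant of the spaces.

Their method keeps the two spaces apart. In Hilbert spaces, with $u_n,v_n$ the values of the equilibrium resolvents at $x_n,y_n$, with $\alpha\in(0,1)$ and with $C_1=E_1$, its first half reads
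$$\begin{aligned}z_n&=\alpha x_n+(1-\alpha)T\big(u_n-\mu A^*(Au_n-Bv_n)\big),\\ C_{n+1}&=\{c\in C_n:\|c-z_n\|\le\|c-x_n\|\},\qquad x_{n+1}=P_{C_{n+1}}x_1.\end{aligned}\tag{1.3}$$
The second half is symmetric.

**Remark 1.1.** Theorem 3.1 of [6] is false as stated. Let $p=2$ and $E_1=E_2=E_3=C=M=\mathbb R$, and let all equilibrium data vanish. Take $A=B=T=I$, $S=0$, $x_1=0$ and $y_1=1$. Then $\Omega=\{(0,0)\}$, while (1.3) gives $z_1=(1-\alpha)\mu$ and $C_2=[(1-\alpha)\mu/2,\infty)$. Every later iterate $x_n$ lies in $C_2$, so the solution is lost for every $\alpha\in(0,1)$ and $\mu>0$. The gap follows inequality (3.12) of [6], where a bound for a sum of two terms is used as a bound for each term.

Later work includes the inertial scheme of Ali, Adam and Adamu [3]. Halpern-type methods were given by Taiwo et al. [26] and Godwin et al. [10] in $p$-uniformly convex spaces, and by Abass et al. [1] in reflexive spaces. Arguments of Halpern type must place a weak cluster point in $F(T)$. For this they need $I-T$ to be demiclosed at zero, which closedness does not imply.

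Closed mappings can be handled by the shrinking projection method [27, 14]; see Uba [31] for a recent version in uniformly convex and uniformly smooth spaces. Applied to (1.2), however, that method projects onto subsets of $E_1\times E_2$ that are not products, and the decomposition is lost. Apart from schemes of the type (1.3), we know of no earlier method that keeps the spaces apart and covers all closed quasi-$\phi$-nonexpansive mappings.

We give such a method. The shrinking sets record only the local constraints, and the equation $Ax=By$ is enforced by moving the points that are projected. Assuming $\Omega\ne\emptyset$ and the standard conditions on the equilibrium data, we prove the following.

* **Convergence (Theorem 3.1).** The iterates converge strongly to the generalized projection of the starting point onto $\Omega$. The spaces $E_1,E_2$ belong to a class containing all reflexive, smooth, locally uniformly convex spaces, and $E_3$ is any normed space. The algorithm uses no operator norm and no modulus of any space.
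* **Rates (Theorem 3.2).** If $E_1,E_2$ are also $p$-uniformly convex and $E_3$ is $s$-uniformly smooth, the mismatch of the averaged iterates is $o(n^{-(1+1/p-1/s)})$. The algorithm is not told $s$, and $s=1$ is no restriction on $E_3$. The smallest total residual of (1.2) among the first $n$ iterates is $o(n^{-1/p})$.
* **Optimality (Theorem 3.3).** For all $1\le s\le2\le p$, the mismatch exponent is optimal in the worst case over these classes of spaces, among deterministic methods that access $A$ by evaluating $A$ and $A^*$.

The multiplier update adapts Nesterov's excessive gap technique [20]; see also [29, 30]. Those works treat fixed, known constraint sets in finite dimensions. Here the sets are discovered during the iteration, and a Lagrange multiplier need not exist. Backtracking with a tolerance, as a way of adapting to unknown smoothness, comes from [21].

The exponent $1+1/p-1/s$ is the one found by Nemirovskii and Nesterov [18] for Hölder smooth minimization. The lower bounds in [11] concern general convex objectives. For linear equations with access to both $A$ and $A^*$, lower bounds in Euclidean spaces are due to Nemirovsky [19]; see also [23, 7]. Our lower bound uses the classical bidiagonal operator, placed on interpolation spaces in the spirit of [12, 24, 25].

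## 2. Preliminaries

Fix $p\ge2$. On any real normed space $E$ put $\psi(x)=\|x\|^p/p$. The subdifferential of $\psi$ is the generalized duality mapping
$$J_px=\{x^*\in E^*:\langle x,x^*\rangle=\|x\|^p,\ \|x^*\|=\|x\|^{p-1}\}.$$
If $E$ is smooth, then $J_p$ is single-valued, is the Gâteaux derivative of $\psi$, and is norm-to-weak$^*$ continuous. In that case define
$$\phi_p(x,y)=\|x\|^p-p\langle x,J_py\rangle+(p-1)\|y\|^p,\qquad D(x,y)=\tfrac1p\phi_p(x,y).$$
Thus $D\ge0$ is the Bregman distance of $\psi$. The sublevel sets of $D(x,\cdot)$ are bounded, and
$$D(c,x)=D(c,u)+D(u,x)+\langle c-u,J_pu-J_px\rangle.\tag{2.1}$$

**Remark 2.1.** In [6] the last term of $\phi_p$ is printed as $\|J_py\|^p$. For $p>2$ this gives $\phi_p(x,x)=2-p<0$ on the unit sphere, so we use the standard form above. For $p=2$ both forms give Alber's functional [2].

**Definition 2.1.** A mapping $T:E\to E$ is *quasi-$\phi$-nonexpansive* if $F(T)\ne\emptyset$ and $\phi_p(c,Tx)\le\phi_p(c,x)$ for all $c\in F(T)$ and $x\in E$. It is *closed* if its graph is norm closed.

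**Definition 2.2.** A Banach space $E$ is *admissible* if it is reflexive and smooth, and $D(x,y_n)\to0$ implies $y_n\to x$ for every $x\in E$.

In an admissible space $D(x,y)>0$ for $x\neq y$, and $J_p$ is a bijection onto $E^*$. If $E_1$ and $E_2$ are admissible, so is $E_1\times E_2$ with the norm $(\|x\|^p+\|y\|^p)^{1/p}$, because $D$ is additive over the factors.

**Lemma 2.1.** *A reflexive smooth space is admissible if it is locally uniformly convex, or if its norm and the dual norm are Fréchet differentiable away from the origin.*

*Proof.* We have
$$\phi_p(x,y_n)=\big[\|x\|^p-p\|x\|\|y_n\|^{p-1}+(p-1)\|y_n\|^p\big]+p\big[\|x\|\|y_n\|^{p-1}-\langle x,J_py_n\rangle\big],$$
and both brackets are nonnegative. If the sum tends to zero, then $\|y_n\|\to\|x\|$ and $\langle x,J_py_n\rangle\to\|x\|^p$. We may assume $x\ne0$. Testing $x+y_n$ against $J_py_n$ gives $\|x+y_n\|\to2\|x\|$, which settles the first case. In the second case, Šmulian's criterion [8, Theorem I.1.4] applied in $E$ gives $J_py_n\to J_px$, and applied in $E^*$ gives $y_n\to x$. ∎

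For example, $(\bigoplus_{k\ge2}\ell_k^k)_{\ell_2}$ is admissible, although it has no equivalent uniformly convex norm.

For a nonempty closed convex set $K$ in an admissible space, the *generalized projection* $\Pi_Kx$ is the unique minimizer of $D(\cdot,x)$ on $K$. Thus $\Pi_KJ_p^{-1}\xi$ minimizes $\psi-\langle\cdot,\xi\rangle$ on $K$. The next lemma is a variant of standard facts; compare [2, 14].

**Lemma 2.2.** *Let $E$ be admissible, let $K\subset E$ be nonempty, closed and convex, and let $w=\Pi_KJ_p^{-1}\xi$.*

(i) *For all $c\in K$, $\ \psi(c)-\langle c,\xi\rangle\ge\psi(w)-\langle w,\xi\rangle+D(c,w)$.*

(ii) *If closed convex sets $K_k$ decrease to $K$ and $\xi_k\to\xi$ in norm, then $w_k:=\Pi_{K_k}J_p^{-1}\xi_k\to w$ in norm.*

*Proof.* Part (i) restates the optimality condition $\langle c-w,J_pw-\xi\rangle\ge0$. For (ii), part (i) gives
$$0\le D(w,w_k)\le\psi(w)-\langle w,\xi_k\rangle-\psi(w_k)+\langle w_k,\xi_k\rangle.$$
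Hence $\{w_k\}$ is bounded. Its weak cluster points lie in $K$, so
$$\liminf_k\big(\psi(w_k)-\langle w_k,\xi_k\rangle\big)\ge\psi(w)-\langle w,\xi\rangle.$$
Therefore $D(w,w_k)\to0$, and admissibility gives $w_k\to w$. ∎

A space is *$p$-uniformly convex* if its modulus of convexity is at least a positive multiple of $\varepsilon^p$. If it is also smooth, then by Xu [32] there is $\sigma>0$ with
$$D(x,y)\ge\sigma\|x-y\|^p\quad\text{for all }x,y.\tag{2.2}$$
For $1\le s\le2$, a normed space is *$s$-uniformly smooth* with constant $k_0$ if
$$\|a+v\|+\|a-v\|\le2+2k_0\|v\|^s\quad\text{whenever }\|a\|=1.$$
Every normed space has this property with $s=k_0=1$.

**Lemma 2.3.** *Let $X$ be $s$-uniformly smooth with constant $k_0$, and put $\nu=1+p-p/s\in[1,p]$. There is $\kappa=\kappa(p,s,k_0)\ge1$ such that, for all $a,w\in X$, $a^*\in J_pa$ and $0<t\le1$,*
$$\frac{\psi(a+tw)}{\sqrt{1+t}}-\psi(a)-t\langle w,a^*\rangle\le\kappa t^\nu\|w\|^p,\tag{2.3}$$
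$$\tfrac12\|w\|^p-\langle w,a^*\rangle\le\kappa\|w-a\|^p.\tag{2.4}$$

*Proof.* The constants $c_i$ below depend only on $p,s,k_0$. Put $\Delta=\psi(a+v)-\psi(a)-\langle v,a^*\rangle$.

Suppose first that $\|a\|=1$ and $\|v\|\le1$. Since $\|a-v\|\ge1-\langle v,a^*\rangle$, we get $\|a+v\|\le1+u$, where $u=\langle v,a^*\rangle+2k_0\|v\|^s$. Taylor's formula gives $(1+u)^p/p\le1/p+u+c_1u^2$, and so $\Delta\le c_2\|v\|^s$. If $\|v\|\ge\|a\|$, then $\Delta\le(2^p+1)\|v\|^p$. By homogeneity and the inequality $\|a\|\le\|a+v\|+\|v\|$, it follows that in all cases
$$\Delta\le c_3\big(\|a+v\|^{p-s}\|v\|^s+\|v\|^p\big).$$
Young's inequality now yields
$$\Delta\le\tfrac t4\psi(a+v)+c_4t^{-(p-s)/s}\|v\|^p.$$
Take $v=tw$ and use $(1+t)^{-1/2}\le1-t/4$. This proves (2.3).

For (2.4) we may assume $\|w\|=1$. Put $\delta=\|w-a\|$. If $\delta\le1/2$, then
$$\langle w,a^*\rangle\ge\|a\|^{p-1}(\|a\|-\delta)\ge(1-\delta)^{p-1}(1-2\delta).$$
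Hence the left side of (2.4) is nonpositive for $\delta\le\delta_0$, where $\delta_0>0$ depends only on $p$. For $\delta>\delta_0$ it is at most $\frac12+(1+\delta)^{p-1}\le c_5\delta^p$. ∎

### 2.1. A scale of spaces on a tree

This subsection is needed only for Theorem 3.3. Let $\mathcal T$ be the set of finite sequences of numbers from $[0,1]$, including the empty sequence. For $\omega\in\mathcal T$ of length $N$, let $\omega_0=\emptyset,\omega_1,\dots,\omega_N=\omega$ be its initial segments, and let $\chi_\omega$ be the indicator function of $\{\omega_0,\dots,\omega_N\}$.

Let $Y_0$ be the space of complex functions $\sum_\omega a_\omega\chi_\omega$ with $a\in\ell_1(\mathcal T)$, normed by $\inf\|a\|_1$ over all such representations. Both $Y_0$ and $\ell_2(\mathcal T)$ embed continuously in $\ell_\infty(\mathcal T)$. Using complex interpolation, define
$$Y_\alpha=[Y_0,\ell_2(\mathcal T)]_{2\alpha}\quad(0<\alpha<\tfrac12),\qquad Y_{1/2}=\ell_2(\mathcal T).$$
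We afterwards regard these as real Banach spaces.

We use two facts from [4, Theorems 4.1.2 and 5.1.2]. An operator with norms $m_0,m_1$ at the endpoints has norm at most $m_0^{1-\theta}m_1^\theta$ between the spaces of parameter $\theta$. Also, for finite $m$ and $1/q=(1-\theta)/q_0+\theta/q_1$,
$$[\ell_{q_0}^m(X_0),\ell_{q_1}^m(X_1)]_\theta=\ell_q^m([X_0,X_1]_\theta)\quad\text{isometrically}.$$

**Lemma 2.4.** *Let $0<\alpha\le1/2$.*

(i) *$Y_\alpha$ is $1/\alpha$-uniformly convex and uniformly smooth, and $Y_\alpha^*$ is $1/(1-\alpha)$-uniformly smooth.*

(ii) *Every element of $Y_\alpha$ has countable support.*

(iii) *Let $\omega$ have length $N$. For $x\in Y_\alpha$ write $x[i]=x(\omega_i)$ for $0\le i\le N$, and $x[-1]=x[N+1]=0$. Then*
$$\|\chi_\omega\|\le(N+1)^\alpha,\qquad\big\|(x[i])_{i=0}^N\big\|_{1/\alpha}\le\|x\|,\qquad\big\|(x[i]-x[i-1])_{i=0}^{N+1}\big\|_{1/(1-\alpha)}\le2\|x\|.$$

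*Proof.* (i) We follow the argument for $\theta$-Hilbertian spaces [24]. The map $(x,y)\mapsto(x+y,x-y)$ has norm $1$ from $\ell_1^2(Y_0)$ to $\ell_\infty^2(Y_0)$, and norm $\sqrt2$ on $\ell_2^2(\ell_2(\mathcal T))$. With $q=1/\alpha$ and $q'=1/(1-\alpha)$, interpolation gives
$$\Big(\frac{\|x+y\|^q+\|x-y\|^q}2\Big)^{1/q}\le\big(\|x\|^{q'}+\|y\|^{q'}\big)^{1/q'}.$$
So the modulus of convexity is at least $(\varepsilon/2)^q/q$, and the modulus of smoothness is at most $\varepsilon^{q'}/q'$. The statement on the dual follows from the duality of these moduli [15, Proposition 1.e.2].

(ii) This holds because $Y_\alpha\subset Y_0+\ell_2(\mathcal T)$.

(iii) The norm of $\chi_\omega$ is at most $1$ in $Y_0$ and equals $(N+1)^{1/2}$ in $\ell_2(\mathcal T)$. Along $\omega_0,\dots,\omega_N$, every $\chi_{\omega'}$ has the form $(1,\dots,1,0,\dots,0)$. Hence the other two inequalities hold on $Y_0$ with the exponents $\infty$ and $1$, respectively. On $\ell_2(\mathcal T)$ both hold with the exponent $2$. Interpolation gives all three claims. ∎

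## 3. Main results

**Basic assumption.** Let $C$ be nonempty, closed and convex. A triple $(f,\varphi,U)$ on $C$ is *standard* if $\varphi$ is proper, convex and lower semicontinuous, $U$ is monotone and hemicontinuous, and for all $u,v,z\in C$:

* (A1) $f(u,u)=0$;
* (A2) $f(u,v)+f(v,u)\le0$;
* (A3) $\limsup_{t\downarrow0}f(u+t(z-u),v)\le f(u,v)$;
* (A4) $f(u,\cdot)$ is convex and lower semicontinuous.

The resolvent lemma below goes back to [5, 28]. We include a proof, since the space need not be uniformly smooth and $\varphi$ may take the value $\infty$.

**Lemma 3.1.** *Let $E$ be admissible, let $(f,\varphi,U)$ be standard, and let $r>0$. Put $\Theta(u,y)=f(u,y)+\langle y-u,Uu\rangle$. For every $x\in E$ there is a unique $u=T_rx\in\operatorname{dom}\varphi$ with*
$$\Theta(u,y)+\varphi(y)-\varphi(u)+\tfrac1r\langle y-u,J_pu-J_px\rangle\ge0,\quad\forall y\in C.\tag{3.1}$$
*Moreover:*

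(i) *$F(T_r)=\mathrm{GMEP}(f,\varphi,U)$, and $D(c,T_rx)\le D(c,x)$ for every $c$ in this set.*

(ii) *If $x_n\to x$ and $T_rx_n\to x$, then $x\in\mathrm{GMEP}(f,\varphi,U)$.*

*Proof.* The bifunction $\Theta$ satisfies (A1)–(A4). Let $h$ be either $0$ or $\frac1rD(\cdot,x)$, and put $\Phi=\varphi+h$. Suppose that $u\in C$ satisfies
$$\Theta(y,u)+\Phi(u)\le\Phi(y),\quad\forall y\in\operatorname{dom}\varphi.\tag{3.2}$$
Then $u\in\operatorname{dom}\varphi$. For $y\in\operatorname{dom}\varphi$ and $y_t=u+t(y-u)$,
$$0\le t\Theta(y_t,y)+(1-t)\Theta(y_t,u)\le t\Theta(y_t,y)+(1-t)\big[t(\varphi(y)-\varphi(u))+h(y_t)-h(u)\big].$$
Divide by $t$ and let $t\downarrow0$. We obtain (1.1) when $h=0$, and (3.1) in the other case.

For existence, take $h=\frac1rD(\cdot,x)$. For $y\in\operatorname{dom}\varphi$ let $W(y)$ be the set of $u\in C$ with $\Theta(y,u)+\Phi(u)\le\Phi(y)$. This set is closed and convex. It is bounded because $\Theta(y,\cdot)+\varphi$ has a continuous affine minorant and $h$ grows superlinearly. Hence it is weakly compact.

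If $u=\sum a_iy_i$ is a convex combination of points of $\operatorname{dom}\varphi$, then
$$\sum a_i\Theta(y_i,u)\le-\sum a_i\Theta(u,y_i)\le0,\qquad\Phi(u)\le\sum a_i\Phi(y_i).$$
So $u\in W(y_i)$ for some $i$. By Fan's lemma [9, Lemma 1], compact sets with this covering property have a common point. That point satisfies (3.2), and hence (3.1).

If $u$ and $u'$ both satisfy (3.1), adding the two inequalities gives $D(u,u')+D(u',u)\le0$. Thus $u=u'$, and the description of $F(T_r)$ follows. For $c\in F(T_r)$, condition (A2) and (3.1) with $y=c$ give $\langle c-u,J_pu-J_px\rangle\ge0$. Now (2.1) proves (i).

For (ii), put $u_n=T_rx_n$. For $y\in\operatorname{dom}\varphi$,
$$\Theta(y,u_n)+\varphi(u_n)-\varphi(y)\le\tfrac1r\langle y-u_n,J_pu_n-J_px_n\rangle\to0,$$
by the norm-to-weak continuity of $J_p$. Lower semicontinuity gives (3.2) with $u=x$ and $h=0$. ∎

**Setting 2.**

1. $p\ge2$, the spaces $E_1$ and $E_2$ are admissible, and $E_3$ is a real normed space. The map $j:E_3\to E_3^*$ is any selection of $J_p$.
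2. $(f,\varphi,U)$ and $(g,\vartheta,V)$ are standard triples on $C\subset E_1$ and $M\subset E_2$. Their resolvents, for a fixed $r>0$, are $T_r$ and $S_r$.
3. $T:E_1\to E_1$ and $S:E_2\to E_2$ are closed and quasi-$\phi$-nonexpansive.
4. $A:E_1\to E_3$ and $B:E_2\to E_3$ are bounded and linear.

**Algorithm 3.1.** Choose closed convex sets $C_1\supset C$ and $Q_1\supset M$, for instance the whole spaces or $C$ and $M$ themselves. Choose $x_1\in C_1$ and $y_1\in Q_1$. Put
$$\bar x_1=x_1,\quad\bar y_1=y_1,\quad\lambda_1=0\in E_3^*,\quad\beta_1=\mu_0=t_0=1,$$
and write
$$d_n=Ax_n-By_n,\qquad\bar d_n=A\bar x_n-B\bar y_n,\qquad\tau_n=\frac{4p}{n+4p}.$$
Iteration $n\ge1$ has four parts.

*(a) Local cuts.* Define
$$\begin{aligned}C_{n+1}&=\{c\in C_n:\ \phi_p(c,Tx_n)\le\phi_p(c,x_n),\ \ \phi_p(c,T_rx_n)\le\phi_p(c,x_n)\},\\Q_{n+1}&=\{q\in Q_n:\ \phi_p(q,Sy_n)\le\phi_p(q,y_n),\ \ \phi_p(q,S_ry_n)\le\phi_p(q,y_n)\}.\end{aligned}$$
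Set $\mu=\mu_{n-1}$ and $t=\min\{t_{n-1},\tau_n\}$.

*(b) Trial.* Compute
$$\begin{cases}\lambda=\dfrac{\lambda_n+\mu\,jd_n+t\beta_n\,j\bar d_n}{1+t},\\[2mm]x=\Pi_{C_{n+1}}J_p^{-1}(J_px_1-A^*\lambda),\qquad y=\Pi_{Q_{n+1}}J_p^{-1}(J_py_1+B^*\lambda),\\[1mm]d=Ax-By.\end{cases}$$

*(c) Tests.* Check the inequalities
$$\mu\big(\tfrac12\|d\|^p-\langle d,jd_n\rangle\big)\le\tfrac12\big(D(x,x_n)+D(y,y_n)\big)+\frac t{\beta_n},\tag{T1}$$
$$\beta_n\Big(\frac{\psi(\bar d_n+td)}{\sqrt{1+t}}-\psi(\bar d_n)-t\langle d,j\bar d_n\rangle\Big)\le\frac\mu4\|d\|^p.\tag{T2}$$
If (T1) fails, halve $\mu$ and return to (b). If (T1) holds and (T2) fails, halve $t$ and return to (b).

*(d) Update.* When both tests hold, put $\mu_n=\mu$, $t_n=t$, $\lambda_{n+1}=\lambda$, $x_{n+1}=x$, $y_{n+1}=y$, and
$$\bar x_{n+1}=\frac{\bar x_n+tx}{1+t},\qquad\bar y_{n+1}=\frac{\bar y_n+ty}{1+t},\qquad\beta_{n+1}=\beta_n\sqrt{1+t}.$$

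The sets $C_n$ and $Q_n$ are never combined. In a trial, each side receives $\lambda$, computes one projection, and returns one vector of $E_3$ and one number. Each of $A,B,A^*,B^*$ is applied once, since $\bar d_{n+1}=(\bar d_n+t_nd_{n+1})/(1+t_n)$.

**Theorem 3.1.** *Assume Setting 2 and $\Omega\ne\emptyset$. Then every iteration of Algorithm 3.1 ends after finitely many trials. Both $\{(x_n,y_n)\}$ and $\{(\bar x_n,\bar y_n)\}$ converge strongly to the same point $(x^*,y^*)\in\Omega$. This point is the unique minimizer of $\phi_p(x,x_1)+\phi_p(y,y_1)$ over $\Omega$.*

*Proof.* For the analysis we work in the admissible space $E_1\times E_2$. Write
$$z_n=(x_n,y_n),\quad\bar z_n=(\bar x_n,\bar y_n),\quad K_n=C_n\times Q_n,\quad L(x,y)=Ax-By,\quad H=D(\cdot,z_1).$$
The inequalities in (a) are affine in $c$ and $q$, so each $K_n$ is closed and convex. By Definition 2.1 and Lemma 3.1(i), $\Omega\subset K_n$. Hence every trial is well defined, and its point is
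$$z=(x,y)=\Pi_{K_{n+1}}J_p^{-1}(J_pz_1-L^*\lambda).$$
The proof has five steps. The first two apply to all iterates and trials that the algorithm reaches.

**Step 1.** *A gap inequality.*

Put $\ell_n=H(z_n)+\langle d_n,\lambda_n\rangle$. By Lemma 2.2(i),
$$H(c)+\langle Lc,\lambda_n\rangle\ge\ell_n+D(c,z_n),\quad\forall c\in K_n.\tag{3.3}$$
For $n=1$ this is an equality. Let $a_0=3+\psi(d_1)$ and
$$G_n=\ell_n-H(\bar z_n)-\beta_n\psi(\bar d_n)+\frac{a_0}{\beta_n},$$
so that $G_1=3$.

Consider a completed iteration, and drop the indices from $t_n,\mu_n,z_{n+1},d_{n+1}$. The formula for $\lambda_{n+1}$ and (3.3) with $c=z$ give
$$(1+t)\ell_{n+1}\ge\ell_n+D(z,z_n)+tH(z)+\mu\langle d,jd_n\rangle+t\beta_n\langle d,j\bar d_n\rangle.$$
Convexity gives
$$(1+t)H(\bar z_{n+1})\le H(\bar z_n)+tH(z).$$
Since $p\ge2$, test (T2) gives
$$\begin{aligned}(1+t)\beta_{n+1}\psi(\bar d_{n+1})&=\beta_n(1+t)^{3/2-p}\psi(\bar d_n+td)\\&\le\beta_n\psi(\bar d_n)+t\beta_n\langle d,j\bar d_n\rangle+\tfrac\mu4\|d\|^p.\end{aligned}$$
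Finally, $\sqrt{1+t}\ge1+t/3$ and $a_0\geq3$, so $(1+t)a_0/\beta_{n+1}\ge(a_0+t)/\beta_n$. Combining these four estimates,
$$(1+t)G_{n+1}\ge G_n+D(z,z_n)+\mu\langle d,jd_n\rangle-\tfrac\mu4\|d\|^p+\frac t{\beta_n}.$$
By (T1) we conclude that
$$(1+t_n)G_{n+1}\ge G_n+\tfrac12D(z_{n+1},z_n)+\tfrac{\mu_n}4\|d_{n+1}\|^p.\tag{3.4}$$
In particular $G_n\ge0$. If $c\in K_n$ and $Lc=0$, then (3.3) yields
$$G_n+D(c,z_n)+\beta_n\psi(\bar d_n)\le H(c)-H(\bar z_n)+\frac{a_0}{\beta_n}.\tag{3.5}$$
Taking $c\in\Omega$, we see that $\{z_n\}$ is bounded. Hence so are $\{\bar z_n\}$, $\{d_n\}$ and $\{\bar d_n\}$.

**Step 2.** *A lower bound for $t$.*

Let $E_3$ be $s$-uniformly smooth, which is always true for $s=1$. Take $\kappa$ and $\nu$ from Lemma 2.3. We claim that every trial of iteration $n$ satisfies
$$t\ge\min\Big\{\tau_n,\ \frac12\Big(\frac\mu{4\kappa\beta_n}\Big)^{1/\nu}\Big\}.\tag{3.6}$$
This holds in the first trial. By (2.3), test (T2) can fail only if $4\kappa\beta_nt^\nu>\mu$, so (3.6) holds just after $t$ is halved. The right side does not increase when $\mu$ is halved or $n$ increases. Replacing $t$ by $\min\{t,\tau_n\}$ also preserves (3.6). The claim follows.

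**Step 3.** *Every iteration ends, and $\beta_n\to\infty$.*

Suppose not. Then one of the following occurs:

(I) some iteration $N$ never ends;

(II) all iterations end, and $\{\beta_n\}$ is bounded.

In both cases there are infinitely many trials, and $\beta_n\le\beta^*$ throughout for some $\beta^*<\infty$. List the trials in chronological order; limits below are taken along this list. The parameters $\mu$ and $t$ are nonincreasing along it. We use (3.6) with $s=\nu=1$.

First, there is $c_0$ such that
$$\mu\le c_0t\quad\text{in all but finitely many trials}.\tag{3.7}$$
In case (I) this follows from (3.6) and $\mu\le1$. In case (II), the identity $\beta_{n+1}^2=\prod_{k\le n}(1+t_k)$ shows that $\sum t_n<\infty$. Since $\{t_n\}$ is nonincreasing, $nt_n\to0$. For large $n$, every trial of iteration $n$ therefore has $t\le t_{n-1}<\tau_n$. Then (3.6) gives $\mu\le8\kappa\beta^*t$.

Next, $\mu\to0$. In case (I), at least one of $\mu,t$ is halved infinitely often, and in case (II) we have $t\to0$. In either case (3.7) gives the assertion. Consequently (T1) fails infinitely often.

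The trial multipliers $\lambda$ converge in norm. In case (I) this is clear, because only $\mu$ and $t$ vary. In case (II), $\sum(\mu_n+t_n)<\infty$, and the vectors $jd_n$ and $\beta_nj\bar d_n$ are bounded. The formula in (b) shows first that $\{\lambda_n\}$ is bounded. It then gives
$$\|\lambda-\lambda_n\|\le\text{const}\cdot(\mu_{n-1}+t_{n-1})$$
for every trial of iteration $n$. So $\{\lambda_n\}$ is Cauchy, and the trial multipliers have the same limit.

By Lemma 2.2(ii), the trial points $z$ converge strongly to some $\tilde z$.

If case (I) holds and $\tilde z\ne z_N$, then $D(z,z_N)\to D(\tilde z,z_N)>0$, while the left side of (T1) tends to zero. Thus (T1) eventually holds.

In all remaining cases the current iterate $z_n$ also tends to $\tilde z$; in case (II) this is because the iterates form a subsequence of the trial points. Hence $\|d-d_n\|\to0$. By (2.4) and (3.7), the left side of (T1) is at most $\kappa c_0t\|d-d_n\|^p$, which is eventually at most $t/\beta^*$. Again (T1) eventually holds. This contradiction completes Step 3.

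**Step 4.** *Strong convergence.*

The set $Z=\ker L\cap\bigcap_nK_n$ is closed and convex, and it contains $\Omega$. Let $z^*=(x^*,y^*)=\Pi_Zz_1$ and
$$\varepsilon_n=H(z^*)-H(\bar z_n)+\frac{a_0}{\beta_n}.$$
By (3.5),
$$G_n+D(z^*,z_n)+\beta_n\psi(\bar d_n)\le\varepsilon_n\le H(z^*)+a_0.\tag{3.8}$$
Since $\beta_n\to\infty$, we get $L\bar z_n\to0$. The update (d) gives, for $n>m$,
$$\beta_n^2\bar z_n=\beta_m^2\bar z_m+\sum_{k=m}^{n-1}(\beta_{k+1}^2-\beta_k^2)z_{k+1}.\tag{3.9}$$
The points $z_m,\dots,z_n$ lie in the convex set $K_m$. Therefore, for each fixed $m$,
$$\operatorname{dist}(\bar z_n,K_m)\le\frac{\beta_m^2}{\beta_n^2}\|\bar z_m-z_m\|\to0.$$
It follows that every weak cluster point of $\{\bar z_n\}$ lies in $Z$. Weak lower semicontinuity gives $\liminf H(\bar z_n)\ge H(z^*)$. As $\varepsilon_n\ge0$, we obtain
$$\varepsilon_n\to0.\tag{3.10}$$
By (3.8), $D(z^*,z_n)\to0$, so $z_n\to z^*$. By (3.9), also $\bar z_n\to z^*$.

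**Step 5.** *The limit belongs to $\Omega$.*

Since $x^*\in C_{n+1}$ for every $n$,
$$\max\{D(x^*,Tx_n),\ D(x^*,T_rx_n)\}\le D(x^*,x_n)\to0.$$
Admissibility gives $Tx_n\to x^*$ and $T_rx_n\to x^*$. The closedness of $T$ and Lemma 3.1(ii) show that $x^*\in F(T)\cap\mathrm{GMEP}(f,\varphi,U)$. The same argument applies to $y^*$, and $Lz^*=0$. Thus $z^*\in\Omega$. Since $\Omega\subset Z$, it is the unique minimizer of $H$ over $\Omega$. ∎

To state the rates, define the *total residual*
$$\operatorname{res}(x,y)=\|Ax-By\|+\|x-Tx\|+\|x-T_rx\|+\|y-Sy\|+\|y-S_ry\|.$$
It vanishes exactly on $\Omega$.

**Theorem 3.2.** *In addition to the hypotheses of Theorem 3.1, let $E_1$ and $E_2$ be $p$-uniformly convex, both satisfying (2.2) with constant $\sigma$. Let $E_3$ be $s$-uniformly smooth with constant $k_0$, where $1\le s\le2$. Put*
$$\gamma=1+\frac1p-\frac1s,\qquad\Lambda=1+\|A\|+\|B\|,\qquad R=3+\psi(d_1)+D(x^*,x_1)+D(y^*,y_1).$$
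*There are a constant $c=c(p,s,\sigma,k_0)$ and numbers $\eta_n\in[0,R]$ with $\eta_n\to0$ such that, for all $n\ge1$:*

(i) $\|A\bar x_n-B\bar y_n\|\le c\,\Lambda\,\eta_n^{1/p}\,n^{-\gamma}$;

(ii) $\min_{n/2\le k\le n}\operatorname{res}(x_k,y_k)\le c\,\Lambda\,\eta_n^{1/p}\,n^{-1/p}$;

(iii) *the first $n$ iterations contain at most $n+c\log(\Lambda(n+1))$ trials.*

*Proof.* We keep the notation of the preceding proof and put $\eta_n=\sup_{k\ge n/2}\varepsilon_k$. By (3.8) and (3.10), $0\le\eta_n\le R$ and $\eta_n\to0$. Inequality (2.2) also holds in $E_1\times E_2$, and $\|L\|\le\Lambda$.

By (2.4) and (2.2), the left side of (T1) is at most $\mu\kappa\Lambda^pD(z,z_n)/\sigma$. So (T1) holds whenever $\mu\le\sigma/(2\kappa\Lambda^p)$. In every trial, therefore,
$$\mu\ge\mu_*:=\min\{1,\sigma/(4\kappa)\}\,\Lambda^{-p}.\tag{3.11}$$

(i) Put $b_n=\beta_n^{1/\nu}$ and $c_1=\frac1{8p}\big(\mu_*/(4\kappa)\big)^{1/\nu}$. Since $\log(1+t)\ge t/2$ on $[0,1]$,
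$$b_{n+1}\ge b_n\Big(1+\frac{t_n}{4\nu}\Big).$$
Using (3.6), (3.11) and $\nu\le p$, we obtain
$$b_{n+1}\ge\min\Big\{b_n\Big(1+\frac1{n+4p}\Big),\ b_n+c_1\Big\}.$$
As $b_1=1\ge c_1(1+4p)$, induction gives $b_n\ge c_1(n+4p)$. Hence
$$\beta_n\ge(8p)^{-\nu}\frac{\mu_*}{4\kappa}\,n^\nu.$$
By (3.8), $\|\bar d_n\|^p\le p\varepsilon_n/\beta_n$. Since $\nu/p=\gamma$, this proves (i).

(ii) Put $\delta_k=(D(z_{k+1},z_k)/\sigma)^{1/p}$, so that $\|z_{k+1}-z_k\|\le\delta_k$. Because $x_{k+1}\in C_{k+1}$,
$$\sigma\|x_{k+1}-Tx_k\|^p\le D(x_{k+1},Tx_k)\le D(x_{k+1},x_k).$$
Thus $\|x_k-Tx_k\|\le2\delta_k$. The same bound holds for the residuals of $T_r$, $S$ and $S_r$, and $\|d_k\|\le\|d_{k+1}\|+\Lambda\delta_k$. By (3.11) and (3.4), there is $c_2=c_2(p,s,\sigma,k_0)$ with
$$\operatorname{res}(x_k,y_k)^p\le c_2\Lambda^p\big(G_{k+1}-G_k+t_kG_{k+1}\big).$$
Sum over $m\le k\le n$, where $m=\lceil n/2\rceil$. The number of terms is between $n/2$ and $2m$, and $t_k\le4p/m$. Since $0\le G_k\le\varepsilon_k$, the sum is at most $c_2\Lambda^p(1+8p)\eta_n$. This proves (ii).

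(iii) Every rejected trial halves $\mu$ or $t$. So the first $n$ iterations contain at most $\log_2(1/\mu_n)+\log_2(1/t_n)$ rejected trials. From $t_k\le\tau_k$ we get $\beta_n\le n^{2p}$. Then (3.6) gives $t_n\ge\min\{\tau_n,\mu_*/(8\kappa n^{2p})\}$. Together with (3.11), this proves (iii). ∎

We turn to optimality. A *method with $n$ queries* for the equation $Ax=b$ knows $E_1$, $E_3$ and $b$, but not $A$. For $k=1,\dots,n$ it chooses $(x^k,\xi^k)\in E_1\times E_3^*$ and receives $(Ax^k,A^*\xi^k)$. It then outputs a point $\hat x\in E_1$. Each choice, and the output, may be an arbitrary deterministic function of the answers already received. No linear span restriction is imposed.

**Theorem 3.3.** *Let $1\le s\le2\le p$ and $\gamma=1+1/p-1/s$. There are a $p$-uniformly convex and uniformly smooth space $E_1$ and a reflexive, smooth, $s$-uniformly smooth space $E_3$ with the following property. For every $n$ there is $b\in E_3$ such that, for every method with $n$ queries, some operator $A:E_1\to E_3$ with $\|A\|\le1$ satisfies:*

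(i) *the equation $Ax=b$ has a solution of norm at most $1$;*

(ii) *the output obeys $\|A\hat x-yb\|\ge\frac14|y|\,(n+2)^{-\gamma}$ for every $y\in\mathbb R$.*

*Proof.* Put $\alpha=1/p$ and $E_1=Y_\alpha$. Fix $0<\zeta\le1/2$. We first work with the target space $Y_\zeta^*$, whose dual is $Y_\zeta$. Let $N=n+1$.

**Step 1.** *The operators.*

For $\omega\in\mathcal T$ of length $N$, use the notation of Lemma 2.4(iii) and define $A_\omega:Y_\alpha\to Y_\zeta^*$ by
$$\langle A_\omega x,\xi\rangle=\frac12\operatorname{Re}\sum_{i=0}^Nx[i]\big(\xi[i]-\xi[i+1]\big)=\frac12\operatorname{Re}\sum_{i=0}^N\big(x[i]-x[i-1]\big)\xi[i].\tag{3.12}$$
If $\zeta\le\alpha$, apply Hölder's inequality to the first sum, together with Lemma 2.4(iii) and $\|\cdot\|_{1/(1-\alpha)}\le\|\cdot\|_{1/(1-\zeta)}$. If $\alpha\le\zeta$, argue symmetrically with the second sum. In both cases $\|A_\omega\|\le1$.

Define $b$, independently of $\omega$, by
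$$\langle b,\xi\rangle=\tfrac12(N+1)^{-\alpha}\operatorname{Re}\xi(\emptyset).$$
The vector $(N+1)^{-\alpha}\chi_\omega$ has norm at most $1$ and solves $A_\omega x=b$.

If $x(\omega)=0$, then the first sum in (3.12) gives $\langle A_\omega x,\chi_\omega\rangle=0$. Since $\chi_\omega$ has norm at most $(N+1)^\zeta$ in $Y_\zeta$, we obtain
$$\|A_\omega x-yb\|\ge\tfrac12|y|\,(N+1)^{-\alpha-\zeta}.\tag{3.13}$$

**Step 2.** *The choice of $\omega$.*

Start with $\omega_0=\emptyset$. Suppose that $\omega_{k-1}$ has been chosen so that the first $k-1$ answers are the same for all $\omega$ extending it. Then the query $(x^k,\xi^k)$ is determined.

The node $\omega_{k-1}$ has uncountably many immediate successors, and their sets of extensions are disjoint. The functions $x^k$ and $\xi^k$ have countable supports. So there is a successor $\omega_k$ such that both functions vanish at $\omega_k$ and at all its extensions.

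For every $\omega$ extending $\omega_k$ we then have $x^k[i]=\xi^k[i]=0$ for $i\ge k$. The second sum in (3.12) shows that $A_\omega x^k$ depends only on $\omega_k$. The first sum shows the same for $A_\omega^*\xi^k$. This continues the induction.

After $n$ steps the output $\hat x$ is determined. Choose a successor $\omega$ of $\omega_n$ with $\hat x(\omega)=0$. Then (3.13) applies to $\hat x$ and $A=A_\omega$.

**Step 3.** *The choice of $E_3$.*

If $s>1$, take $\zeta=1-1/s$ and $E_3=Y_\zeta^*$. Then $\alpha+\zeta=\gamma$, and Lemma 2.4(i) gives the required geometry.

If $s=1$, take $E_3=(\bigoplus_{m\ge2}Y_{1/m}^*)_{\ell_2}$. This space is reflexive, and it is smooth because its dual is strictly convex. Given $n$, choose $m\geq2$ with $(n+2)^{1/m}\le2$, and carry out Steps 1 and 2 in the $m$-th summand. The answer $A^*\xi^k$ depends only on the $m$-th component of $\xi^k$, so the argument is unchanged. Now (3.13) gives the bound $\frac14|y|(n+2)^{-1/p}$. ∎

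**Remark 3.1.** Theorem 3.3 is a lower bound for problem (1.2). Take
$$E_2=\mathbb R,\qquad C=E_1,\qquad M=\{1\},\qquad By=yb,$$
with $T$ and $S$ the identities, all equilibrium data zero, and $(x_1,y_1)=(0,1)$. Then $\Omega=\{(x,1):Ax=b\}$, $\Lambda\le3$ and $R\le4$.

Every output in $C\times M$ has mismatch at least $\frac14(n+2)^{-\gamma}$. Algorithm 3.1 with $C_1=C$ and $Q_1=M$ produces outputs in $C\times M$ and uses two queries per trial. Thus parts (i) and (iii) of Theorem 3.2 attain this lower bound up to a constant factor. The hard operator depends on $n$, so there is no conflict with the $o(n^{-\gamma})$ rate on each fixed problem.

For an arbitrary output $(\hat x,\hat y)$ we have $S_r\hat y=1$, and hence
$$\operatorname{res}(\hat x,\hat y)\ge|\hat y-1|+\tfrac14|\hat y|(n+2)^{-\gamma}\ge\tfrac14(n+2)^{-\gamma}.$$
The case $s=1$ shows that the exponent $1/p$ in Theorem 3.2(ii) is also optimal over the spaces of Setting 1.

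**Remark 3.2.** The faster rate in Theorem 3.2 concerns the mismatch of the averages. We claim no rate for the distance to $(x^*,y^*)$. The spaces in Theorem 3.3 are nonseparable and specially constructed, so better rates may hold in particular spaces such as $L_p$. As in [6], the number of half-spaces defining $C_n$ and $Q_n$ grows with $n$.

## 4. The conclusion

The theorem of Chidume and Adamu [6] asserts strong convergence with separate projections for closed quasi-$\phi$-nonexpansive mappings, but their algorithm can discard every solution. For solvable problems with standard equilibrium data, Algorithm 3.1 achieves this goal. It replaces $p$-uniform convexity and uniform smoothness by admissibility, drops all geometric conditions on $E_3$, removes the step size restriction, and identifies the limit.

When $E_1$ and $E_2$ are $p$-uniformly convex, the same algorithm adapts to the smoothness of $E_3$. The mismatch of its averages is $o(1/n)$ in Hilbert spaces with $p=2$. It is $o(n^{-1/2-1/p})$ when all three spaces are $L_p$, $\ell_p$ or $W_p^m$ with $2\le p<\infty$, and $o(n^{-1/p})$ for an arbitrary $E_3$. Over the classes of $p$-uniformly convex and $s$-uniformly smooth spaces, the exponent $1+1/p-1/s$ is the best possible for deterministic methods that use $A$ through evaluations of $A$ and $A^*$.
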